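# NONEXISTENCE OF OPTIMAL CONTROLS AND THE SHARP COST OF A RATE BOUND FOR A CLASS OF AGE-STRUCTURED SYSTEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a bilinear age-structured parabolic equation with prescribed births, a bounded scalar control depending on time and age, a quadratic cost and integral state constraints. A bound $|u_t|\le L$ ensures that optimal controls exist. For piecewise Lipschitz data satisfying a Slater condition and for large $L$, we show that this bound raises the value by at most $CTL^{-1/2}$, where $T$ is the horizon. We then take autonomous data and one lower bound on a weighted population, with a positive weight at the maximal age. In this case the estimate is sharp, uniformly for large $T$ and $L$, if and only if the stationary problem has a duality gap. When it does, the problem without the rate bound has no solution for any sufficiently large $T$. If $u_t$ is bounded in $L^q$, the sharp exponent is $q/(2q-1)$. We verify the assumptions for two explicit models.

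**Keywords.** Age-structured systems, state constraints, nonexistence of optimal controls, relaxation, lower bounds

**AMS subject classifications.** 49J20, 49J45, 49N15, 92D25

## 1. INTRODUCTION

Age-structured equations have no smoothing effect across their characteristic lines. When the control multiplies the state, weak convergence of a minimizing sequence is therefore not enough to pass to the limit. For harvesting problems one can take convex combinations of the states and of the harvested quantities [1, 2]. Other results rest on Ekeland's principle and smallness conditions [5, 11].

State constraints for abstract parabolic age-structured systems were studied by Bonnans and Gianatti [6]. They derive optimality conditions for controls depending on time and age. Their existence result [6, Theorem 5.1] concerns a modified problem, in which the control depends only on time and has a bounded derivative. Compactness is also imposed in more recent works: through a condition on time translations in [17] and, for a size-structured model, through a bounded variation class in [16]. These results do not say whether the restriction can be removed, nor how much it changes the value. For ordinary differential equations, upper bounds on the cost of a total variation regularization are given in [8].

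Here we answer both questions for the equation of [6, Section 5], with a quadratic cost and controls depending on time and age. Let $\mathcal V$ be the value of the problem, and $\mathcal V_L$ the value when $|u_t|\le L$. For large $T$ and $L$ we prove

$$cTL^{-1/2}\le \mathcal V_L-\mathcal V\le CTL^{-1/2}. \tag{1}$$

The upper bound requires piecewise Lipschitz data and a Slater condition. The lower bound requires, in addition, autonomous data, a single floor on a weighted population that counts the oldest individuals, and a duality gap in the stationary problem. Under these assumptions $\mathcal V$ is not attained, whatever the initial population. This happens even for a scalar equation with constant coefficients. Without the duality gap, $\mathcal V_L-\mathcal V$ stays bounded as $T\to\infty$. We know of no earlier lower bound or nonexistence criterion of this type for age-structured systems.

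Several ingredients come from other contexts. A continuum of nonconvex problems coupled by finitely many constraints is convexified by Lyapunov's theorem, as in [4]. Our problem has one constraint at each time, and we show that this argument then gives way to nonexistence. We use the relaxation of aggregative optimization [7, 12], a Shapley–Folkman counting argument [3], and the value loss method of turnpike theory [9]. The exponent in (1) balances the cost of transitions against the cost of spacing them widely, as in Müller's analysis of microstructure [14]. The main new step compares two cohorts that exchange their strategies. It shows that the multiplier, a priori only a measure, does penalize slow alternation between cohorts.

Section 2 states the problem. In Section 3 we relax it and prove the upper bound. Section 4 relates the multiplier to the stationary problem. Section 5 contains the lower bound, the nonexistence theorem and the converse. Two models are treated in Section 6, and the standard results that we use are listed in the Appendix.

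## 2. OPTIMAL CONTROL PROBLEM

We work with a separable Gelfand triple $(V,H,V^*)$ and the rectangle $D:=(0,T)\times(0,A)$, where $0<A<T$. We write $D_1$ and $D_2$ for the parts of $D$ where $t<a$ and $t>a$, respectively. Given $U>0$, a *control* is a function $u\in L^\infty(D)$ with $|u|\le U$. The state equation is

$$y_t+y_a+\mathcal A_0(t,a)y+u(t,a)y=0,\qquad y(0,\cdot)=y_0,\qquad y(\cdot,0)=y_1. \tag{2}$$

Here $\mathcal A_0:D\to L(V,V^*)$ is measurable, uniformly bounded and uniformly semicoercive, $y_0\in L^2(0,A;H)$ and $y_1\in L^2(0,T;H)$. By [6, Theorem 3.7], equation (2) has a unique solution with $y\in L^2(D;V)$ and $y_t+y_a\in L^2(D;V^*)$, obtained by integration along the characteristics.

For $\xi_i\in C([0,A];H)$ and $N_i\in\mathbb R$, $i=1,\dots,r$, set

$$J(u):=\int_D\big(\tfrac12u^2+\|y\|_H^2\big)\,da\,dt,\qquad \Phi_i(u)(t):=\int_0^A(\xi_i(a),y(t,a))_H\,da. \tag{3}$$

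We study the problem

$$\min J(u)\quad\text{s.t.}\quad \Phi_i(u)(t)\ge N_i,\quad t\in[0,T],\ i=1,\dots,r. \tag{P}$$

Our $\xi_i$ and $N_i$ are the opposites of $\xi_i$ and $M_i$ in [6].

Fix $q\in[1,\infty]$ and a measurable $u_0:(0,A)\to[-U,U]$. Problem $(\mathrm P_L)$ is (P) with the additional constraints

$$[u]_q:=T^{-1/q}\|u_t\|_{L^q(D)}\le L,\qquad u(0,\cdot)=u_0. \tag{4}$$

For $q=\infty$ this is the rate constraint of [6, (128)], imposed at every age. The values of (P) and $(\mathrm P_L)$ are denoted by $\mathcal V$ and $\mathcal V_L$, and we put

$$\alpha:=(2-1/q)^{-1}\in[\tfrac12,1].$$

Let $Y$ be the solution of (2) for $u=0$. Then $y=e^xY$, and the problem depends on the data only through $\rho$ and $k_i$, where

$$x(t,a):=-\int_0^{t\wedge a}u(t-\tau,a-\tau)\,d\tau,\qquad \rho:=\|Y\|_H^2,\qquad k_i:=(\xi_i,Y)_H. \tag{5}$$

The following assumptions hold throughout.

- **(H1)** The functions $\rho$ and $k_i$ are bounded and Lipschitz on each of $D_1$ and $D_2$.
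- **(H2)** There exist a control $\hat u$ and $\sigma>0$ such that $\Phi_i(\hat u)\ge N_i+\sigma$ on $[0,T]$ for all $i$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $T$, $L$ or the control. In Section 3 they depend only on $A,U,r,\sigma$ and the bounds in (H1).

## 3. RELAXED PROBLEM AND UPPER BOUND

We first allow each cohort to choose its control at random. We then approximate a solution of this convex problem by controls satisfying (4).

**3.1. Cohorts and relaxed controls.** A *cohort* is labelled by its birth date $s=t-a\in S:=(-A,T)$. Its set of *strategies* is

$$\Gamma:=\{w\in L^2(0,A):|w|\le U\},$$

which we endow with the weak topology. It is compact and metrizable. With $s^-:=\max(-s,0)$ and $x_s[w](a):=-\int_{s^-}^aw$, define

$$\begin{aligned} j_s(w)&:=\int_{s^-}^{A\wedge(T-s)}\Big(\tfrac12w(a)^2+\rho(s+a,a)e^{2x_s[w](a)}\Big)da,\\ g_i(s,w,t)&:=k_i(t,t-s)\,e^{x_s[w](t-s)}\,\mathbf 1_{(0,A]}(t-s),\qquad t\in[0,T]. \end{aligned}\tag{6}$$

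These functions are bounded, $j_s$ is lower semicontinuous, and $g_i$ is continuous in $w$.

A *relaxed control* is a measurable family $\nu=(\nu_s)_{s\in S}$ of probability measures on $\Gamma$. We set

$$J(\nu):=\int_S\int_\Gamma j_s\,d\nu_s\,ds,\qquad \Phi_i(\nu)(t):=\int_S\int_\Gamma g_i(s,w,t)\,d\nu_s(w)\,ds. \tag{7}$$

A control $u$, extended by zero outside $D$, is identified with the Dirac masses at $w_s(a):=u(s+a,a)$. Then (7) agrees with (3). Let $\mathcal V_R$ be the value of (P) over relaxed controls.

The functions $\Phi_i(\nu)$ are Lipschitz, uniformly in $\nu$. Indeed, the cohorts present at only one of the times $t,t'$ have measure at most $2|t-t'|$, and (H1) applies to those present at both.

**Lemma 3.1.** *The relaxed problem has a solution $\bar\nu$. Moreover, there exist finite nonnegative measures $\mu_i$ on $[0,T]$ such that, with*

$$F_s(w):=j_s(w)-\sum_i\int g_i(s,w,t)\,d\mu_i(t),\qquad e(s,w):=F_s(w)-\min_\Gamma F_s, \tag{8}$$

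*every relaxed control satisfies*

$$J(\nu)-\mathcal V_R=\int_S\int_\Gamma e(s,w)\,d\nu_s\,ds+\sum_i\int(\Phi_i(\nu)-N_i)\,d\mu_i. \tag{9}$$

*In particular, $\bar\nu_s$ is concentrated on the minimizers of $F_s$ for a.a. $s$.*

*Proof.* Existence follows from Proposition A.1(i). By (H2) and Proposition A.2, there are $\mu_i\ge0$ such that $\mathcal V_R$ is the infimum over all $\nu$ of

$$J(\nu)-\sum_i\int(\Phi_i(\nu)-N_i)\,d\mu_i=\int_S\int_\Gamma F_s\,d\nu_s\,ds+\sum_iN_i\,\mu_i([0,T]).$$

By Proposition A.1(ii), the infimum of the double integral is $\int_S\min F_s\,ds$. This gives (9). For $\nu=\bar\nu$ all terms on the right of (9) are nonnegative, so they vanish. $\square$

**3.2. Upper bound and existence of solutions.**

**Theorem 3.2.** *Assume (H1)–(H2). Then $\mathcal V=\mathcal V_R$, and there exist $C$ and $L_0\ge1$, depending only on $A,U,r,\sigma$ and the bounds in (H1), such that*

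$$0\le\mathcal V_L-\mathcal V\le CTL^{-\alpha},\qquad L\ge L_0. \tag{10}$$

*If $q>1$ and $L\ge L_0$, problem $(\mathrm P_L)$ has a solution.*

*Proof. Step 1: discretization.* Let $h=A/m\le1$ with $m$ an integer. For $\theta\in[0,1]$, to be chosen later, the relaxed control $\nu:=(1-\theta)\bar\nu+\theta\hat u$ satisfies

$$J(\nu)\le\mathcal V_R+CT\theta,\qquad\Phi_i(\nu)\ge N_i+\theta\sigma.$$

Consider the nonempty cells $S_l:=(lh,(l+1)h)\cap S$, their midpoints $s_l$, and the measures $\pi_l:=\int_{S_l}\nu_s\,ds$. We call *nodes* the multiples of $h$ in $[0,T]$.

If $t$ is a node, none of the points $t-A$, $0$, $t$ lies in a cell. Hence $j_s(w)$ and $g_i(s,w,t)$ are uniformly Lipschitz in $s$ on each cell. Only $m$ cells contribute at a given node. Therefore the sums

$$\sum_l\int j_{s_l}\,d\pi_l,\qquad\sum_l\int g_i(s_l,w,t)\,d\pi_l(w)\quad(t\text{ a node}) \tag{11}$$

differ from $J(\nu)$ and $\Phi_i(\nu)(t)$ by at most $CTh$ and $Ch$, respectively.

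*Step 2: reduction of the number of strategies.* By Proposition A.3 we can make each $\pi_l$ finitely supported, without changing its mass or the sums (11). Keep these supports, and minimize the first sum over all nonnegative weights that preserve the masses and the other sums. At an optimal vertex of this linear program, the columns of the positive weights are linearly independent.

Any $m+1$ consecutive cells enter at most $m+1$ mass equations and $2rm$ node equations. They therefore carry at most $m+1+2rm$ positive weights.

Divide each cell into intervals whose lengths are its positive weights, and assign the corresponding strategy to each interval. We obtain a step map $s\mapsto w_s$ with at most $C/h$ jumps in any interval of length $A$. By the estimates of Step 1, and the Lipschitz continuity of $\Phi_i$ between nodes, it satisfies

$$J\le\mathcal V_R+CT(\theta+h),\qquad\Phi_i\ge N_i+\theta\sigma-Ch\quad\text{on }[0,T]. \tag{12}$$

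*Step 3: smoothing.* Extend the step map by its last value and define

$$\tilde u(t,a):=h^{-2}\int_{t-a}^{t-a+h^2}w_s(a)\,ds,\qquad u:=u_0+\min(1,t/h^2)\,(\tilde u-u_0). \tag{13}$$

The first operation changes only the cohorts within $h^2$ of a jump. These have measure at most $Ch$ in each interval of length $A$. The second changes the control only for $t<h^2$, and changes $x$ by at most $2Uh^2$. Thus (12) holds for $u$, with a larger $C$.

For small $h$ we may take $\theta=Ch/\sigma$. Then $u$ is feasible, $u(0,\cdot)=u_0$, and $J(u)\le\mathcal V_R+CTh$. Moreover $|u_t|\le Ch^{-2}$, and $u_t$ vanishes outside a set of measure $CTh$, so $[u]_q\le Ch^{-1/\alpha}$. Choose the largest $m$ for which this bound is at most $L$. For large $L$ we get

$$\mathcal V_R\le\mathcal V\le\mathcal V_L\le\mathcal V_R+CTL^{-\alpha}.$$

This proves (10) and $\mathcal V=\mathcal V_R$.

*Step 4: existence.* If $q>1$, the controls satisfying (4) form a weakly-$*$ compact set. For these controls,

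$$x_t=-\mathbf 1_{\{t<a\}}u_0(a-t)-\int_0^{t\wedge a}u_t(t-\tau,a-\tau)\,d\tau,\qquad x_t+x_a=-u.$$

So $x$ is bounded in $W^{1,q}(D)$ and in $L^\infty(D)$. Along a subsequence of a minimizing sequence, $u$ converges weakly-$*$ and $x$ converges a.e. The cost is lower semicontinuous for this convergence. The constraints hold in the limit for a.a. $t$, and hence for all $t$ by continuity. $\square$

*Remark 3.3.* No rate bound is needed for existence in two cases. If all $k_i\le0$, as for an upper bound on a nonnegative population, then (P) is convex because $x$ is linear in $u$. If the controls depend only on $t$ and one of them is feasible, the direct method applies because weak-$*$ convergence of $u$ implies uniform convergence of $x$. This leads us to consider a lower bound on the population and age-dependent controls.

## 4. STATIONARY PROBLEM AND MULTIPLIER

We now fix autonomous data and let the horizon vary. Our goal is to show that the multiplier is close to a constant multiple of the Lebesgue measure on many time intervals. We assume from now on:

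- **(H3)** We have $r=1$, and we omit the index $i$. On $D_2$, the functions $\rho$ and $k$ depend only on $a$. The profile $k(a)$ is nonnegative, $k(A)>0$, and $k'$ has bounded variation.

The independence of $t$ holds when $\mathcal A_0$ and $y_1$ do not depend on time. There is no further condition on $y_0$.

For $w\in\Gamma$, put $x[w](a):=-\int_0^aw$ and

$$\varphi_w:=ke^{x[w]},\quad j(w):=\int_0^A\big(\tfrac12w^2+\rho e^{2x[w]}\big)da,\quad n(w):=\int_0^A\varphi_w\,da,\quad\eta(w):=\varphi_w(A). \tag{14}$$

We call $\eta(w)$ the *outflow* of $w$. For $0<s<T-A$ we have $j_s=j$ and $g(s,w,t)=\varphi_w(t-s)\mathbf 1_{(0,A]}(t-s)$.

Since $\varphi_w\le\varphi_{-U}$, we may assume that $\hat u=-U$ on $D_2$. Then $\Phi(\hat u)(t)=n(-U)$ for $t\ge A$. It follows that $n(-U)>N$, and that (H2) holds with the same $\sigma$ for every horizon.

The *stationary problem* and its dual value are

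$$\mathcal V_{\rm st}:=\min\{j(w):w\in\Gamma,\ n(w)\ge N\},\qquad d:=\max_{\lambda\ge0}\min_{w\in\Gamma}\big[j(w)-\lambda(n(w)-N)\big]. \tag{15}$$

The maximum is attained because $n(-U)>N$. We fix a maximizer $\lambda$ and define

$$e_0(w):=j(w)-\lambda(n(w)-N)-d\ge0,\qquad\Gamma_0:=\{w\in\Gamma:e_0(w)=0\}.$$

We always have $\mathcal V_{\rm st}\ge d$. Our last assumption is a duality gap:

- **(H4)** $\mathcal V_{\rm st}>d$.

**4.1. Preliminary results.** Let $\Pi$ be the projection of $\mathbb R$ onto $[-U,U]$. Given a finite nonnegative measure $\zeta$ on $(0,A]$, set $F(w):=j(w)-\int\varphi_w\,d\zeta$, and define the *costate* of $w$ by

$$p[w](a):=\int_a^A2\rho e^{2x[w]}\,da'-\int_{(a,A]}\varphi_w\,d\zeta. \tag{16}$$

We will take $\zeta=\lambda\,da$, or $\zeta=\mu(s+\cdot)$ with $0<s<T-A$. In the second case $F=F_s$.

**Lemma 4.1.** *There exists $c>0$, independent of $\zeta$, such that*

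$$F(w)-\min_\Gamma F\ge c\,\|w-\Pi(p[w])\|_{L^2}^2,\qquad w\in\Gamma. \tag{17}$$

*If $w$ minimizes $F$ over an open subset of $\Gamma$, then $w=\Pi(p[w])$.*

*Proof.* The $L^2$ gradient of $F$ at $w$ is $w-p[w]$. With $v:=\Pi(p[w])$, the projection inequality gives $(w-p[w],v-w)\le-\|v-w\|^2$. The Hessian of $j$ is bounded on $\Gamma$, and $F-j$ is concave because $k\ge0$. Hence

$$F(w+\theta(v-w))\le F(w)-(\theta-C\theta^2)\|v-w\|^2,\qquad\theta\in[0,1].$$

Both assertions follow by taking $\theta$ small. $\square$

**Lemma 4.2.** *Assume (H4). Then $\lambda>0$, and there exist $\eta_0,\gamma,\beta>0$ such that the open sets*

$$\Gamma^-:=\{\eta<\eta_0-3\gamma,\ n<N-\gamma\},\qquad\Gamma^+:=\{\eta>\eta_0+3\gamma,\ n>N+\gamma\} \tag{18}$$

*both meet $\Gamma_0$, and $e_0\ge2\beta$ on $\Gamma\setminus(\Gamma^-\cup\Gamma^+)$.*

*Proof.* If $\lambda'\ge0$ and $w$ minimizes $j-\lambda'n$, the maximality of $\lambda$ gives $(\lambda'-\lambda)(n(w)-N)\ge0$. Letting $\lambda'\downarrow\lambda$, we find an element of $\Gamma_0$ with $n\ge N$. If $\lambda=0$, this element is feasible and has cost $d$, against (H4). So $\lambda>0$, and letting $\lambda'\uparrow\lambda$ we also find an element of $\Gamma_0$ with $n\le N$.

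By (H4), no element of $\Gamma_0$ has $n=N$. Thus $\Gamma_0$ splits into two nonempty compact sets, on which $n<N$ and $n>N$.

By Lemma 4.1, the state and costate of $w\in\Gamma_0$ solve

$$x'=-\Pi(p),\qquad p'=\lambda ke^x-2\rho e^{2x},\qquad p(A)=0.$$

Since $k(A)>0$, an element of $\Gamma_0$ is determined by its outflow.

Suppose that $w,\tilde w\in\Gamma_0$ and $x[w](a_0)=x[\tilde w](a_0)$. Exchanging $w$ and $\tilde w$ on $(0,a_0)$ preserves the sum of the values of $e_0$, and so produces two elements of $\Gamma_0$. The one that agrees with $w$ after $a_0$ has outflow $\eta(w)$, and hence equals $w$. Therefore $w=\tilde w$ on $(0,a_0)$.

It follows that $x[w]-x[\tilde w]$ does not change sign. Consequently, within $\Gamma_0$, the inequality $n(w)>n(\tilde w)$ implies $\eta(w)>\eta(\tilde w)$. We can thus choose $\eta_0$ and $\gamma$ so that the two parts of $\Gamma_0$ lie in $\Gamma^-$ and $\Gamma^+$. Finally, $e_0$ is positive and lower semicontinuous on the compact complement of $\Gamma^-\cup\Gamma^+$, which gives $\beta$. $\square$

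**4.2. The multiplier for long horizons.**

**Lemma 4.3.** *Every feasible relaxed control satisfies*

$$J(\nu)\ge Td-C+\int_0^{T-A}\int_\Gamma e_0\,d\nu_s\,ds. \tag{19}$$

*Under (H4) we have, in addition, $\int_0^{T-A}\int_\Gamma e_0\,d\bar\nu_s\,ds\le C$.*

*Proof.* By feasibility,

$$J(\nu)\ge\lambda NT+\int_S\int_\Gamma\Big(j_s(w)-\lambda\int_0^Tg(s,w,t)\,dt\Big)d\nu_s\,ds.$$

For $0<s<T-A$ the integrand equals $e_0+d-\lambda N$. The other cohorts have measure $2A$. This proves (19).

Under (H4), Lemma 4.2 provides a probability measure $\pi$ on $\Gamma_0$ with $\int n\,d\pi=N$, and hence $\int j\,d\pi=d$. Use $\hat u$ for $s<A$ and $\pi$ for $s>A$. The constraint holds on $[0,A]$ by (H2), and for $t\ge A$ because $\varphi_{-U}\ge\varphi_w$. Thus $J(\bar\nu)\le Td+C$, and we conclude by (19). $\square$

*Definition 4.4.* For an interval $I=(\tau,\tau+\ell)$, write $I_m:=(\tau-mA,\tau+\ell+mA)$. We say that $I$ is *$\delta$-regular* if $I_4\subset(0,T-A)$ and

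$$\big|\mu(I')-\lambda|I'|\big|\le\delta\quad\text{for every interval }I'\subset I_2. \tag{20}$$

**Proposition 4.5.** *Assume (H4), and let $\ell,\delta>0$. For all sufficiently large $T$, there are at least $T/(2\ell+16A)$ intervals of length $\ell$ that are $\delta$-regular and whose enlargements $I_4$ are pairwise disjoint.*

*Proof.* We claim that an interval $I$ of length $\ell$ with $I_4\subset(0,T-A)$ is $\delta$-regular whenever $\int_{I_4}\int e_0\,d\bar\nu_s\,ds$ is below a positive threshold independent of $T$. The result then follows by cutting $(0,T-A)$ into blocks of length $\ell+8A$: by Lemma 4.3, only a bounded number of blocks exceed the threshold.

Suppose the claim is false. After translations, we obtain a fixed interval $I$ and a sequence $(\bar\nu^i,\mu^i)$ for which these integrals tend to zero while (20) fails. Pass to a subsequence such that $\int e_0\,d\bar\nu^i_s\to0$ for a.a. $s\in I_4$. By Lemma 3.1, for a.a. $s\in I_4$ there are minimizers $w^i$ of $F^i_s$ with $e_0(w^i)\to0$. Fix such an $s$.

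The costates of the elements of $\Gamma_0$ are uniformly Lipschitz and vanish at $A$. Choose $a_*\in(0,A)$ so that, on $[a_*,A]$, they all satisfy $|p|<U$ and we have $k>0$.

Every subsequence of $(w^i)$ has a further subsequence converging weakly to some $w\in\Gamma_0$. Since $e_0(w^i)\to e_0(w)$, the $L^2$ norms converge as well. We may therefore assume that $w^i\to w$ a.e.

By Lemma 4.1, $w^i=\Pi(p^i)$ and $w=\Pi(p)$, where $p^i$ and $p$ are the costates for $\mu^i(s+\cdot)$ and $\lambda\,da$. As $|p|<U$ on $(a_*,A)$, we get $p^i\to p$ a.e. on this interval. By (16),

$$\int_{(a,A]}\varphi_{w^i}\,d\mu^i(s+\cdot)\to\lambda\int_a^A\varphi_w\,da'\qquad\text{for a.a. }a\in(a_*,A).$$

These functions of $a$ are monotone, so the corresponding measures converge vaguely on $(a_*,A)$. Moreover, $\varphi_{w^i}\to\varphi_w>0$ uniformly there. Hence $\mu^i\to\lambda\,dt$ vaguely on $(s+a_*,s+A)$. The limit does not depend on the further subsequence, so the whole sequence converges on this interval.

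As $s$ ranges over a subset of full measure of $I_4$, these intervals cover the closure of $I_2$. The limit measure has no atoms, so $\mu^i(I')-\lambda|I'|\to0$ uniformly over the intervals $I'\subset I_2$. This is a contradiction. $\square$

## 5. LOWER BOUND AND NONEXISTENCE OF OPTIMAL CONTROLS

A nearly optimal control must use strategies from both $\Gamma^-$ and $\Gamma^+$. We show that it must also alternate rapidly between them. Assumption (H4) is in force in Sections 5.1 and 5.2.

**5.1. Local estimates.** We begin with the exchange argument. Its constants do not depend on the length of $I$.

**Lemma 5.1.** *There exist $\delta_0\in(0,1]$ and $C_1>0$ such that the following holds if $I$ is $\delta$-regular and $\delta\le\delta_0$.*

*(i) For $s\in I_1$, we have $e(s,\cdot)\ge\beta$ outside $\Gamma^-\cup\Gamma^+$. The minima in*

$$\Theta(s):=\min_{\Gamma^+}F_s-\min_{\Gamma^-}F_s$$

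*are attained, and $|\Theta(s)|\le\beta$.*

*(ii) For $s<s'$ in $I_1$,*

$$\Theta(s')-\Theta(s)\ge\gamma\lambda(s'-s)-C_1\,\mu\big((s+A,s'+A]\big). \tag{21}$$

*Proof.* For $t\in I_2$, let $M(t):=\mu((\tau-2A,t])-\lambda(t-\tau+2A)$, so that $|M|\le\delta$. If $K$ is Lipschitz on $[0,A]$ and $s\in I_1$, integration by parts gives

$$\begin{aligned}\int_{(s,s+A]}K(t-s)\,d\mu(t)={}&\lambda\int_0^AK\,da+K(A)M(s+A)-K(0)M(s)\\&-\int_s^{s+A}K'(t-s)M(t)\,dt.\end{aligned} \tag{22}$$

(i) Taking $K=\varphi_w$, we obtain, for small $\delta_0$,

$$|F_s(w)-(d-\lambda N)-e_0(w)|\le C\delta\le\beta/2.$$

By Lemma 4.2, the infimum of $F_s-(d-\lambda N)$ over each of $\Gamma^\pm$ lies in $[-\beta/2,\beta/2]$, and this function is at least $3\beta/2$ elsewhere. In particular, the minimizers of $F_s$ over the compact sets $\{\eta\ge\eta_0\}$ and $\{\eta\le\eta_0\}$ belong to $\Gamma^+$ and $\Gamma^-$, respectively. This proves (i).

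(ii) Let $w^-$ minimize $F_s$ over $\Gamma^-$, and let $w^+$ minimize $F_{s'}$ over $\Gamma^+$. By Lemma 4.1, (16) and (20), both strategies have total variation at most $C$.

Put $K:=\varphi_{w^+}-\varphi_{w^-}$. Then $K(0)=0$ and $6\gamma\le K(A)\le C$. Since $\varphi_w'=(k'-kw)e^{x[w]}$, the extension of $K'$ by zero has total variation at most $C$. Therefore

$$\|K'(\cdot-s')-K'(\cdot-s)\|_{L^1(\mathbb R)}\le C(s'-s).$$

Use $w^-$ as a competitor at $s'$, and $w^+$ as a competitor at $s$. By (22),

$$\begin{aligned}\Theta(s')-\Theta(s)&\ge[F_{s'}(w^+)-F_{s'}(w^-)]-[F_s(w^+)-F_s(w^-)]\\&=-K(A)[M(s'+A)-M(s+A)]+\int_{I_2}[K'(t-s')-K'(t-s)]M(t)\,dt\\&\ge(6\gamma\lambda-C\delta)(s'-s)-K(A)\,\mu\big((s+A,s'+A]\big).\end{aligned}$$

Decreasing $\delta_0$ if necessary, we obtain (21). $\square$

Now let $u$ be feasible for (P), with strategies $w_s$ and slack $Z:=\Phi(u)-N\ge0$. A cohort $s\in(0,T-A)$ is called *high* if $w_s\in\Gamma^+$, and *low* if $w_s\in\Gamma^-$. We denote by $X$ the set of the remaining cohorts in $(0,T-A)$.

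If $u_t\in L^1(D)$, then $\eta(w_s)=k(A)\exp\big(-\int_0^Au(s+a,a)\,da\big)$ is absolutely continuous on $(0,T-A)$, and

$$\Big|\frac{d}{ds}\eta(w_s)\Big|\le C\int_0^A|u_t(s+a,a)|\,da. \tag{23}$$

**Proposition 5.2.** *There exist $\ell,\delta,\varepsilon_0,c>0$, independent of $T$ and with $\delta\le\delta_0$, that have the following property. Let $I$ be a $\delta$-regular interval of length $\ell$, let $u$ be feasible for (P), and set*

$$\mathcal E_I:=\int_{I_3}e(s,w_s)\,ds+\int_{I_3}Z\,d\mu.$$

*Then $\mathcal E_I>0$. If moreover $u_t\in L^1(D)$ and $\mathcal E_I\le\varepsilon\le\varepsilon_0$, then*

$$\int_{X\cap I}\Big|\frac d{ds}\eta(w_s)\Big|\,ds\ge\frac c\varepsilon. \tag{24}$$

*Proof.* In Steps 1–3 we assume only that $\mathcal E_I\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0\le1$. By Lemma 5.1(i), $|X\cap I_1|\le\varepsilon/\beta$.

*Step 1: the derivative of the slack.* The distributional derivative of $t\mapsto g(s,w,t)$ consists of a mass $k(0)$ at $s$, a mass $-\eta(w)$ at $s+A$, and the density $\varphi'_w(t-s)$ between these points. Let $v_s:=\Pi(p[w_s])$, where the costate corresponds to $\mu(s+\cdot)$. Integrating over the cohorts, we get

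$$Z'(t)=R(t)+Q(t)-\eta(w_{t-A})\qquad\text{for a.a. }t\in I_2, \tag{25}$$

where

$$\begin{aligned}R(t)&:=k(0)+\int_{t-A}^t\big[(k'-kv_s)e^{x[w_s]}\big](t-s)\,ds,\\ Q(t)&:=\int_{t-A}^t\big[k(v_s-w_s)e^{x[w_s]}\big](t-s)\,ds.\end{aligned}$$

These functions satisfy

$$\int_{I_2}Q^2\,dt\le C\varepsilon,\qquad|R(t')-R(t)|\le C(|t'-t|+\delta)\quad(t,t'\in I_2). \tag{26}$$

The first estimate follows from the Cauchy–Schwarz inequality and (17). For the second, let $t<t'$. The cohorts present at only one of these times have measure at most $2(t'-t)$. For those present at both, (16) gives

$$|v_s(t'-s)-v_s(t-s)|\le C\big(t'-t+\mu((t,t'])\big).$$

We conclude by (20) and the bounded variation of $k'$.

*Step 2: an interval containing both types.* Let $h\in(0,A]$ and $\delta:=\min(\delta_0,\lambda h/2)$, and let $\ell$ be a multiple of $h$. Each subinterval of $I_2$ of length $h$ has $\mu$-measure at least $\lambda h/2$. It therefore contains a point at which

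$$Z\le2\varepsilon/(\lambda h). \tag{27}$$

As $Z$ is uniformly Lipschitz, $0\le Z\le Ch+2\varepsilon/(\lambda h)$ on $I$. By Fubini's theorem, we also have

$$\Big|\int_I\Phi(u)\,dt-\int_In(w_s)\,ds\Big|\le C.$$

The constants so far are independent of $h$ and $\ell$. We can therefore fix $h$ small, then $\ell$ large and $\varepsilon_0$ small, so that $R$ oscillates by at most $\gamma$ on each subinterval of $I_2$ of length $3h$, and

$$\Big|\frac1\ell\int_In(w_s)\,ds-N\Big|\le\frac\gamma2. \tag{28}$$

From here on, constants may depend on $h$ and $\ell$.

Put $\kappa:=\gamma/(2n(-U))$ and $c_0:=\kappa h/2$, and require $\varepsilon_0\le\beta c_0$. Since $0\le n\le n(-U)$, it follows from (18) and (28) that a proportion at least $\kappa$ of the cohorts in $I$ are not low. Likewise, a proportion at least $\kappa$ are not high.

By the intermediate value theorem, some interval $B\subset I$ of length $h$ has the same proportion of high cohorts as $I$. Since $|X\cap I|\le c_0$, the high cohorts and the low cohorts each have measure at least $c_0$ in $B$.

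Let $B'\subset I_1$ be the interval of length $3h$ concentric with $B$. Define

$$\hat Z(s):=Z(s+A),\qquad X':=\{s\in B':s\in X\text{ or }|Q(s+A)|>\gamma\}.$$

By (26), $|X'|\le C\varepsilon$. On $B'+A$, either $R\le\eta_0+\gamma$ everywhere or $R\ge\eta_0-\gamma$ everywhere. By (18) and (25), we have accordingly

$$\begin{aligned}&\text{Case 1:}&&\hat Z'(s)\le-\gamma\quad\text{for a.a. high }s\in B'\setminus X',\\&\text{Case 2:}&&\hat Z'(s)\ge\gamma\quad\text{for a.a. low }s\in B'\setminus X'.\end{aligned} \tag{29}$$

The choices of $B$, of $X'$ and of the case do not depend on $\varepsilon$.

*Step 3: the slack is of order $\varepsilon$ on a set of fixed measure.* We claim that there is a set $E\subset B$, made of high cohorts in Case 1 and of low cohorts in Case 2, such that

$$|E|\ge c_0/2,\qquad\hat Z<C_2\,\varepsilon\ \text{ on }E. \tag{30}$$

Consider Case 1. Put $z:=4\varepsilon/c_0$ and

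$$f:=(z-\Theta)^+,\qquad G(s):=C_1\,\mu\big((\tau-2A,s+A]\big)-f(s).$$

The function $f$ is bounded by a constant. For $s<s'$, inequality (21) gives

$$f(s')-f(s)\le(\Theta(s)-\Theta(s'))^+\le C_1\,\mu\big((s+A,s'+A]\big),$$

so $G$ is nondecreasing.

By (21), $\Theta$ has bounded variation. Near a continuity point of $\Theta$ where $\Theta<z$, we have $f=z-\Theta$. Thus (21) also gives $G'\ge\gamma\lambda$ a.e. on $\{\Theta<z\}$. Consequently

$$dG\ge\gamma\lambda\,\mathbf 1_{\{\Theta<z\}}\,ds.$$

By (27), there are points $s_1<s_2$ of $B'$, one on each side of $B$, at which $\hat Z\le C\varepsilon$. Integrating by parts and using $\int_{I_3}Z\,d\mu\le\varepsilon$, we find

$$\gamma\lambda\int_{B\cap\{\Theta<z\}}\hat Z\,ds\le\int_{(s_1,s_2)}\hat Z\,dG\le C\varepsilon+\int_{s_1}^{s_2}\hat Z'f\,ds. \tag{31}$$

We bound the last integrand on three sets:

- On the high cohorts outside $X'$, it is nonpositive by (29).
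- On $X'$, it is at most $C$.
- On the low cohorts, $e(s,w_s)\ge-\Theta(s)$, so it is at most $C(z+e(s,w_s))$.

Hence the right side of (31) is at most $C\varepsilon$.

On the high cohorts we have $e(s,w_s)\ge\Theta(s)$. So the high cohorts of $B$ with $\Theta\ge z$ have measure at most $\varepsilon/z=c_0/4$. By (31) and Markov's inequality, the cohorts of $B$ with $\Theta<z$ and $\hat Z\ge C_2\varepsilon$ have measure at most $c_0/4$, if $C_2$ is large enough. Removing these two sets from the high cohorts of $B$ gives (30).

In Case 2, take $f:=-(z+\Theta)^+$. Then $G$ is again nondecreasing, and (31) holds with $\{\Theta>-z\}$ in place of $\{\Theta<z\}$. Now $\hat Z'f\le0$ on the low cohorts outside $X'$, and $|f|\le z+e(s,w_s)$ on the high cohorts. The low cohorts of $B$ with $\Theta\le-z$ have measure at most $\varepsilon/z$. The claim follows as before.

*Step 4: conclusion.* Suppose that $\mathcal E_I=0$. Then Steps 1–3 apply for every small $\varepsilon$, and $X'$ is a null set. Letting $\varepsilon\downarrow0$ in (30), we see that $\hat Z=0$ on a set of positive measure, made of high cohorts in Case 1 and of low cohorts in Case 2. We have $\hat Z'=0$ a.e. on this set, which contradicts (29). Thus $\mathcal E_I>0$.

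To prove (24), define the absolutely continuous functions

$$\omega(s):=\min\Big(1,\frac{(\eta(w_s)-\eta_0+3\gamma)^+}{6\gamma}\Big),\qquad\Psi:=\min(\hat Z,C_2\varepsilon).$$

We have $\omega=1$ on high cohorts and $\omega=0$ on low cohorts. Also $\Psi'=\hat Z'\,\mathbf 1_{\{\hat Z<C_2\varepsilon\}}$ a.e. In Case 1, (29), (30) and an integration by parts yield

$$\frac{\gamma c_0}2-C\varepsilon\le-\int_B\omega\Psi'\,ds\le C_2\,\varepsilon\Big(1+\int_B|\omega'|\,ds\Big).$$

In Case 2, the same inequalities hold with $\int_B(1-\omega)\Psi'\,ds$ as the middle term. For small $\varepsilon_0$ we deduce that $\int_B|\omega'|\ge c/\varepsilon$. Since $\omega'=0$ a.e. outside $X$, and $6\gamma|\omega'|\le|\frac d{ds}\eta(w_s)|$, this proves (24). $\square$

**5.2. Main result.** It remains to add up the local estimates.

**Theorem 5.3.** *Assume (H1)–(H4). There exist $T_0$ and $c>0$ such that, for every $T\ge T_0$:*

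*(i) Problem (P) has no solution.*

*(ii) If $L\ge1$, every feasible control with $[u]_q\le L$ satisfies $J(u)-\mathcal V\ge cTL^{-\alpha}$.*

*Consequently,*

$$cTL^{-\alpha}\le\mathcal V_L-\mathcal V\le CTL^{-\alpha},\qquad T\ge T_0,\quad L\ge L_0. \tag{32}$$

*Proof.* Take $\ell,\delta,\varepsilon_0$ from Proposition 5.2. For large $T$, Proposition 4.5 gives $m\ge cT$ intervals of length $\ell$ that are $\delta$-regular and have disjoint enlargements.

Let $u$ be feasible, and put $\mathcal E:=J(u)-\mathcal V$. By (9) and the equality $\mathcal V=\mathcal V_R$, the sum of the $m$ numbers $\mathcal E_I$ is at most $\mathcal E$. Each of them is positive, so $\mathcal E>0$. This proves (i).

For (ii), put $\varepsilon:=2\mathcal E/m$. If $\varepsilon>\varepsilon_0$, then $\mathcal E\ge cT$ and we are done. Otherwise, at least $m/2$ of the intervals satisfy $\mathcal E_I\le\varepsilon\le\varepsilon_0$. Let $\hat X$ be the part of $X$ contained in these intervals. By Lemma 5.1(i), $|\hat X|\le\mathcal E/\beta$. Summing (24), and then using (23) and Hölder's inequality, we obtain

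$$\frac{cT^2}{\mathcal E}\le\int_{\hat X}\Big|\frac d{ds}\eta(w_s)\Big|\,ds\le C\,\mathcal E^{1-1/q}\,T^{1/q}L. \tag{33}$$

Thus $(\mathcal E/T)^{2-1/q}\ge c/L$, which is (ii). Together with Theorem 3.2, this gives (32). $\square$

The same computation shows that the solutions of $(\mathrm P_L)$ oscillate, although the data are autonomous.

**Corollary 5.4.** *Assume (H1)–(H4), $q>1$ and $T\ge T_0$. For all large $L$ and every solution of $(\mathrm P_L)$, the function $t\mapsto(\xi(A),y(t,A))_H$ has total variation at least $cTL^\alpha$ on $(A,T)$.*

*Proof.* This function equals $\eta(w_{t-A})$. By (10), $\mathcal E\le CTL^{-\alpha}$, so $\varepsilon\le\varepsilon_0$ for large $L$. The first inequality in (33) gives the result. $\square$

**5.3. The case without a duality gap.**

**Theorem 5.5.** *Assume (H1)–(H3) and $\mathcal V_{\rm st}=d$. There exist $C$ and $L_1$ such that $\mathcal V_L-\mathcal V\le C$ for all $T>A$ and $L\ge L_1$. Hence, under (H1)–(H3), the estimate (32) holds for some positive constants if and only if (H4) holds.*

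*Proof.* Let $w^*$ solve the stationary problem. On $(-A,0)$, approximate the strategies of $\hat u$ in $L^1(-A,0;L^2(0,A))$ by a step map with values in $\Gamma$, closely enough to retain the margin $\sigma/2$. Continue this map by $-U$ on $(0,3A)$ and by $w^*$ afterwards. Apply (13) with a fixed small $h\le\min(1,A)$. The resulting control satisfies (4) with some $L_1$ independent of $T$.

For $t\le2A$, the state constraint holds thanks to the margin, provided $h$ is small. For $t\ge2A$, every cohort present uses a convex combination of $-U$ and $w^*$, so $\Phi\ge n(w^*)\ge N$.

All cohorts outside a set of bounded measure have cost $j(w^*)=d$. Thus $\mathcal V_L\le Td+C$ for $L\ge L_1$, whereas $\mathcal V\ge Td-C$ by (19). Letting $T\to\infty$ with $L$ fixed shows that (32) fails. $\square$

*Remark 5.6.* Theorem 5.5 does not assert that (P) has a solution when (H4) fails. The time $T_0$ in Theorem 5.3 comes from a compactness argument and is not explicit. Our proofs do not cover the case $k(A)=0$, nor births given by a renewal law.

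## 6. TWO MODELS WITH A POPULATION FLOOR

We now exhibit problems satisfying all the assumptions. Both belong to the class of [6, Section 5], with $\ell_0(u)=\frac12u^2$ and the control allowed to depend on age. We take $A=1$ and $U=8$.

**Lemma 6.1.** *Suppose that $k\equiv b>0$ on $D_2$, $j(0)\le1/16$ and $j(-8)\le33$. Then (H4) holds for every $N\in[2b,100b]$.*

*Proof.* Write $N=\vartheta b$. If $n(w)\ge N$, then $\|w\|_{L^2}\ge\max x[w]\ge\log\vartheta$. Therefore $\mathcal V_{\rm st}\ge\frac12\log^2\vartheta$.

We have $n(0)=b$ and $n(-8)=b(e^8-1)/8>372b$. Give weight $(\vartheta-1)/371$ to the strategy $-8$, and the remaining weight to $0$. The mean of $n$ is then at least $N$, so $d$ is at most the mean of $j$. Hence

$$\mathcal V_{\rm st}-d\ge\frac12\log^2\vartheta-\frac1{16}-\frac{33(\vartheta-1)}{371}.$$

The right side exceeds $0.08$ at $\vartheta=2$ and exceeds $1.7$ at $\vartheta=100$. It is increasing on $[2,e]$ and concave on $[e,100]$. It is therefore positive on $[2,100]$. $\square$

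**6.1. A scalar model with constant coefficients.** Let $V=H=\mathbb R$, $b=10^{-3}$ and $N\in[0.002,0.1]$. Consider the minimization of $\int_D(\frac12u^2+y^2)$ subject to $|u|\le8$ and

$$y_t+y_a+uy=0,\qquad y(t,0)=b,\qquad y(0,a)=be^{8a},\qquad\int_0^1y(t,a)\,da\ge N. \tag{34}$$

Here $k=b$ and $\rho=b^2$ on $D_2$, so (H1) and (H3) hold. The control $-8$ keeps the state equal to $be^{8a}$, which gives (H2). Finally,

$$j(0)=10^{-6},\qquad j(-8)=32+10^{-6}(e^{16}-1)/16<33.$$

By Lemma 6.1 and Theorem 5.3, this problem has no optimal control for large $T$, and (32) holds.

**6.2. A model with diffusion and nonnegative mortality.** Let $\Omega$ be a bounded smooth domain, $V=H^1(\Omega)$ and $H=L^2(\Omega)$. Fix a nonnegative $\psi\in V$ with $\|\psi\|_H\le1$ and $b:=\int_\Omega\psi>0$. With homogeneous Neumann conditions and the cost (3), consider

$$y_t+y_a-\Delta y+(8+u)y=0,\qquad y_0=y_1=\psi,\qquad\int_0^1e^{8a}\int_\Omega y(t,a)\,da\ge N, \tag{35}$$

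where $N\in[2b,100b]$. The mortality $8+u$ is nonnegative. The constraint is a floor on the biomass, for individuals of weight $e^{8a}$.

We have $Y(t,a)=e^{(t\wedge a)(\Delta-8)}\psi$. Since $\psi\in V$, the function $\tau\mapsto\|e^{\tau\Delta}\psi\|_H^2$ is Lipschitz. The heat flow preserves mass, so $k=be^{8(a-t)}$ on $D_1$ and $k=b$ on $D_2$. Thus (H1) and (H3) hold.

The control $-8$ gives $\Phi\equiv b(e^8-1)/8>N$, which is (H2). On $D_2$ we have $\rho\le e^{-16a}$, so $j(0)\le1/16$ and $j(-8)\le33$. Lemma 6.1 and Theorem 5.3 apply again.

*Remark 6.2.* These conclusions persist for every initial population satisfying (H1)–(H2). They also persist, within (H1)–(H3), under small uniform perturbations of $\rho$, $k$ and $N$. Indeed, $\mathcal V_{\rm st}$ is lower semicontinuous in these data by compactness of $\Gamma$, and $d$ is continuous because the maximizers in (15) stay bounded.

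## APPENDIX A. STANDARD RESULTS ON RELAXATION AND DUALITY

In this appendix, $\Gamma$ is a compact metric space and $S$ is a bounded interval. For the first statement see [10, 15], and for the second see [13, Section 8.3].

**Proposition A.1.** *(i) Every sequence of relaxed controls has a subsequence $(\nu^i)$ and a limit $\nu$ such that*

$$\int_S\int_\Gamma F\,d\nu_s\,ds\le\liminf_i\int_S\int_\Gamma F\,d\nu_s^i\,ds$$

*for every bounded Borel function $F(s,w)$ that is lower semicontinuous in $w$. In particular, the integrals converge if $F$ is continuous in $w$.*

*(ii) For every such $F$, there is a Lebesgue measurable map $s\mapsto w_s$ such that $w_s$ minimizes $F(s,\cdot)$.*

**Proposition A.2.** *Let $J$ and $Z$ be affine maps from a convex set to $\mathbb R$ and to $C([0,T])^r$, respectively. Assume that $\inf\{J:Z\ge0\}$ is finite, and that for some element of the set all components of $Z$ are strictly positive on $[0,T]$. Then there exist finite nonnegative measures $\mu_i$ such that*

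$$\inf\{J:Z\ge0\}=\inf\Big(J-\sum_i\int Z_i\,d\mu_i\Big).$$

The last statement, known as Richter's theorem, expresses that the mean of a bounded random vector lies in the convex hull of its range.

**Proposition A.3.** *Given a finite nonnegative measure on $\Gamma$ and finitely many bounded Borel functions, there is a finitely supported nonnegative measure with the same mass and the same integrals of these functions.*
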